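# LARGE DEVIATIONS FOR THE NUMBER OF MODES OF THE BERNSTEIN DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a random variable with distribution function $F$ and density $f$ on a finite interval, which we take to be $[0,1]$. Throughout the paper, $f$ is positive and twice continuously differentiable on this closed interval. Write $Q=F^{-1}$ for the quantile function and $q=Q'=1/f(Q)$ for the quantile density. Let $x_{(1)}<\dots<x_{(n)}$ be the order statistics of a sample from $F$, and put $x_{(0)}=0$, $x_{(n+1)}=1$.

Lee, Shevlyakov and Vilchevsky [1] estimate $Q$ by the polynomial

$$\mathcal B_n(t)=\sum_{i=0}^{n+1}x_{(i)}b_{n+1,i}(t),\qquad b_{n,i}(t)=\binom ni t^i(1-t)^{n-i}.\tag{1}$$

They find its asymptotic bias, and they end by proposing the density estimate

$$\widehat f_n(x)=1/\mathcal B_n'(t),\qquad x=\mathcal B_n(t).\tag{2}$$

Quantile estimators of this type go back to [2, 3] and were studied in [4]. Hjort and Petrone [5] derived the variant without endpoints as a Bayes rule, and suggested its density as a description of data that needs no smoothing parameter.

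Formula (2) defines a density because Bernstein polynomials preserve monotonicity. We ask whether they also preserve the shape of $f$. How likely is the estimate of a unimodal density to be unimodal, and how many modes does it have in general?

Let $N_n$ be the number of zeros of $\mathcal B_n''$ in $(0,1)$. Almost surely these zeros are simple, so $N_n\le n-1$ counts the *turning points* (interior maxima and minima) of $\widehat f_n$. We prove the following.

- Suppose that $f$ consists of finitely many pieces, inside each of which $f'$ either vanishes identically or has no zeros. If $f$ is unimodal, then
$$\log P(\widehat f_n\text{ is unimodal})\sim-\frac13\Bigl(\omega_0+\frac{1-\omega_0}{2\sqrt2}\Bigr)\sqrt n\,(\log n)^{3/2},\tag{3}$$
where $\omega_0$ is the arcsine measure of $\{t:f'(Q(t))=0\}$. For all such piecewise densities, Theorem 1 gives the asymptotics of $\log P(N_n\le m)$ from the true number of turning points up to $m=n^\beta$, $\beta<1/2$.
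- If $m/\sqrt{n\log n}\to\infty$ and $m\le n-1$, then $\log P(N_n\ge m)\sim-n^2R(m/n)$, with an elementary function $R$ that does not depend on $f$ (Theorem 2).
- Typically $N_n\sim\sqrt{3n/2}$ (Theorem 3).

The mean number of modes of kernel estimators was studied in [6, 7], and Theorem 3 is what those results suggest. The closest work on the tails concerns Gaussian models. Can, Duong and Pham [8] showed that a Bernstein polynomial with independent normal coefficients stays positive with probability $e^{-(\pi b+o(1))\sqrt n}$, where $b$ is an implicitly defined persistence exponent. The distribution of its number of zeros was expressed by multiple integrals in [9].

Our polynomial $\mathcal B_n''$ locally resembles a stationary Gaussian process whose spectral density vanishes at the origin. For such processes, [10] bounds the probability of staying positive on $[0,T]$ by $e^{-cT\log T}$, with no matching lower bound in continuous time. Bounds for an excess of zeros are given in [11]. In our problem the coefficients are dependent and non-Gaussian, the mean affects the answer, and we obtain the exact constants in both tails.

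## 2. Bernstein polynomials of the sample spacings

Below $n$ is large, and $c,C$ are positive constants that may depend on $f$ and $\beta$. The Euclidean norm is $|v|$, and $\mathbf 1=(1,\dots,1)$. For $v\in\mathbb R^{n+1}$ put $Tv=\sum_{i=0}^nv_ib_{n,i}$. Then

$$g:=\mathcal B_n'=TD,\qquad D_i=(n+1)(x_{(i+1)}-x_{(i)}),\qquad (Tv)'=n\sum_{i=0}^{n-1}(v_{i+1}-v_i)b_{n-1,i}.\tag{4}$$

Note that $D_i\geq0$ and $\sum D_i=n+1$.

We use the angle $\theta$ defined by $t=t(\theta)=\cos^2(\theta/2)$. The arcsine measure $\omega$ is the image of $d\theta/\pi$ on $[0,\pi]$. A set of length $\ell$ has arcsine measure at most $C\sqrt\ell$. The Chebyshev polynomials are given by $\tau_k(t(\theta))=\cos k\theta$. The set $\mathcal T_J$ of Chebyshev nodes consists of the points $t_j=t(\pi(j-\frac12)/J)$, $1\le j\le J$.

The operator $T:\mathbb R^{n+1}\to L^2[0,1]$ has two properties that we need.

**(T1)** The Durrmeyer operator $(n+1)TT^*$ has the orthonormal Legendre polynomials $p_0,\dots,p_n$ as eigenfunctions, with eigenvalues $\prod_{j=1}^k\frac{n+1-j}{n+1+j}$ [12]. Hence there is an orthonormal basis $h_0,\dots,h_n$, with $h_0$ proportional to $\mathbf 1$, such that

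$$Th_k=s_kp_k,\qquad s_k=\frac{e^{-a_1-\dots-a_k}}{\sqrt{n+1}},\qquad a_j=\operatorname{artanh}\frac j{n+1}.\tag{5}$$

The numbers $s_k$ decrease, $s_k\ge n^{-1}e^{-Ck^2/n}$, and

$$s_k\asymp n^{-1/2}e^{-k^2/2n}\qquad(k\le2n^{3/4}).\tag{6}$$

We write $T_kv=\sum_{l\le k}s_l\langle v,h_l\rangle p_l$, and recall that $|p_k^{(j)}|\le Cn^{2j+1/2}$ on $[0,1]$ for $j=0,1,2$.

**(T2)** The map $Vy=T^{-1}\bigl(\sum_{k=1}^ny_ks_k\tau_k\bigr)$ has norm at most one.

Indeed, let $u=TVy$. Since $dt\le\frac\pi2d\omega$, for every $j$ we have

$$\sum_{l\ge j}\langle u,p_l\rangle^2\le\int_0^1\Bigl(\sum_{k\ge j}y_ks_k\tau_k\Bigr)^2dt\le\frac\pi4\sum_{k\ge j}y_k^2s_k^2 .$$

Multiply by $s_j^{-2}-s_{j-1}^{-2}\ge0$, where $s_{-1}^{-2}=0$, and sum over $j$. This gives $|Vy|^2\le\frac\pi4|y|^2$.

The next lemma reduces the probabilities that we need to determinants. For a $J\times(n+1)$ matrix $W$, put $\Delta(W)=\det(I+WW^\top)^{1/2}$.

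**Lemma 1.** (a) *If $W\mathbf 1=0$, then for every $z\in\mathbb R^J$*

$$P(\|WD-z\|_\infty\le1)\le e^{C(J+\sqrt n\log n)}\Delta(W)^{-1}.\tag{7}$$

(b) *Let $\sum\mu_i=n+1$, $\frac12\min q\le\mu_i\le2\max q$ and $|\mu_i-q(i/n)|\le\delta$. If the entries of $W$ are at most $w$ in absolute value, then*

$$P(\|W(D-\mu)\|_\infty\le1)\ge(1+w)^{-1}e^{-C(J+\sqrt n\log n+n\delta^2)}\Delta(W)^{-1}.\tag{8}$$

**Proof.** The vector $(D_0,\dots,D_{n-1})$ has density $n!(n+1)^{-n}\prod_{i=1}^nf(x_{(i)})$, and $n!(n+1)^{-n}\asymp\sqrt n\,e^{-n}$.

(a) Let $Y=D+u\mathbf 1$, where $u$ is independent of $D$ and uniform on $[0,1/(n+1)]$. Then $WY=WD$. The Jacobian is $n+1$, so on its support $Y$ has a density given by the same expression.

Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal cells. Let $r_i$ be the minimum of $f$ over the cells meeting $[x_{(i)},x_{(i+1)}]$. The vector $r$ is determined by the cell counts, so it takes at most $e^{C\sqrt n\log n}$ values. Also

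$$\sum r_iY_i\le n+1+\max f,\qquad\sum\log\frac{f(x_{(i)})}{r_i}\le C\sqrt n .$$

Thus the density of $Y$ is at most $e^{C\sqrt n}\sum_r\prod_{i=0}^nr_ie^{-r_iy_i}$. It therefore suffices to prove (7) for a vector $Y$ whose coordinates are independent and have densities bounded by $\max f$.

By [13, Theorem 1.1], if the coordinates of a vector are independent with densities at most $B$, its orthogonal projection on a $J$-dimensional subspace has density at most $(C_0B)^J$, with $C_0$ absolute. Apply this to $(Y,Z')$, where $Z'$ is independent of $Y$ and uniform on $[-1,1]^J$. The density of $WY+Z'$ is then at most $C^J/\Delta(W)$. On the event in (7), this vector lies in a fixed cube of side $4$.

(b) Let $Z$ be a centred log-concave vector in $\mathbb R^d$, and let $Z'$ be independent and uniform on $[-1,1]^d$. By Prékopa's theorem, the density $\psi(z)=2^{-d}P(\|Z-z\|_\infty\le1)$ of $Z+Z'$ is log-concave. Hence $\log\psi(0)\ge E\log\psi(Z+Z')$. Since the normal law maximizes entropy for a given covariance,

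$$P(\|Z\|_\infty\le1)\ge c^d\det(I+\operatorname{Cov}Z)^{-1/2}.\tag{9}$$

Take independent exponential variables $Y_0,\dots,Y_{n-1}$ with means $\mu_i$. Put $y_i=Y_i-\mu_i$ for $i<n$, and $y_n=0$. Define $\Omega\subset\mathbb R_+^n$ by

$$\|Wy\|_\infty\le\frac12,\qquad\Bigl|\sum\frac{y_i}{\mu_i}\Bigr|\le1,\qquad\Bigl|\sum y_i\Bigr|\le\frac{\min q}{4(1+w)},\qquad\Bigl|\sum_{i<k}y_i\Bigr|\le1,$$

where $k\le n$ runs through the multiples of $\lceil\sqrt n\rceil$. By (9) and the Hadamard–Fischer inequality,

$$P(Y\in\Omega)\ge(1+w)^{-1}e^{-C(J+\sqrt n\log n)}\Delta(W)^{-1}.$$

On $\Omega$ the density of $Y$ is at most $e^{1-n}\prod_{i<n}\mu_i^{-1}$.

Now regard a point of $\Omega$ as a value of $(D_0,\dots,D_{n-1})$. The first and third conditions give $D_n>0$ and $\|W(D-\mu)\|_\infty\le1$. The last condition and monotonicity give $|x_{(i)}-z_i|\le C/\sqrt n$, where $z_i=\sum_{j<i}\mu_j/(n+1)$. So on $\Omega$ the ratio of the density of $(D_0,\dots,D_{n-1})$ to that of $Y$ is at least $e^{-C\sqrt n}\prod_{i=0}^n\mu_if(z_i)$.

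The numbers $u_i=(n+1)(F(z_{i+1})-F(z_i))$ satisfy

$$u_i=\mu_if(z_i)(1+O(1/n)),\qquad u_i\ge c,\qquad u_i=1+O(\delta+1/n),\qquad\sum(u_i-1)=0 .$$

Hence $\sum\log u_i\ge-C\sum(u_i-1)^2\ge-Cn\delta^2-C$, and (8) follows. ∎

The uniform order statistics $U_{(i)}=F(x_{(i)})$ can be represented through independent standard exponential variables $e_0,\dots,e_n$ with average $\bar e$. This gives

$$D_i=q(\zeta_i)e_i/\bar e,\qquad U_{(i)}\le\zeta_i\le U_{(i+1)}.\tag{10}$$

**Lemma 2.** *With probability at least $1-e^{-c\sqrt n\log^2n}$, we have $\int_0^1|g-q|\,dt\le Cn^{-1/4}\log n$.*

**Proof.** Put $\delta=n^{-1/4}\log n$. By the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities, $|\bar e-1|\le\delta$ and $\max|\zeta_i-i/n|\le\delta$ outside an event of probability $Ce^{-cn\delta^2}$. Since $\int b_{n,i}=1/(n+1)$, we then have

$$\int|g-q|\le C\delta+\phi,\qquad\phi=\int\Bigl|\sum q(i/n)(e_i-1)b_{n,i}\Bigr| .$$

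Here $E\phi\le C(\sum s_k^2)^{1/2}\le Cn^{-1/4}$. The martingale differences of $\phi$ are dominated by $C(e_i+1)/n$, so Bernstein's inequality gives $P(\phi>E\phi+\delta)\le e^{-cn\delta^2}$. ∎

Fix $0<\beta<1/2$ and put $\varrho=n^{-\beta/2-1/4}$. For $A\subset[0,1]$, let $A^+$ be its $\varrho$-neighbourhood in the angle $\theta$. If $A$ is a union of $O(n^\beta)$ intervals and $J\ge\sqrt n$, then $A^{++}$ contains $J(\omega(A)+o(1))$ points of $\mathcal T_J$.

**Lemma 3.** *Let $0<\eta<1$, $k\ge\sqrt n$ and $J\ge(1+\eta)k$. Every polynomial $u$ of degree at most $k$ satisfies*

$$\sup_A|u|\le C_\eta\max_{A^+\cap\mathcal T_J}|u|+C_\eta n^{-30}\max_{[0,1]}|u|.$$

**Proof.** Take a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and supported in $(-1-\eta,1+\eta)$. Put $\mathcal K(\theta)=\sum_l\chi(l/k)e^{il\theta}$ and $\theta_j=\pi(j-\frac12)/J$. Then

$$u(t(\theta))=\frac1{2J}\sum_{j=1}^{2J}u(t(\theta_j))\mathcal K(\theta-\theta_j).$$

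For every $p$ we have $|\mathcal K(\theta)|\le C_{p,\eta}k(1+k|\theta|)^{-p}$ on $[-\pi,\pi]$, and $k\varrho$ is at least a fixed positive power of $n$. Split the sum at distance $\varrho$ from $\theta$. ∎

## 3. The turning points of the density estimate

We first consider estimates with few turning points. Suppose that finitely many *division points*, including $0$ and $1$, cut $[0,1]$ into intervals inside each of which $q'$ either vanishes identically or has no zeros. Call the intervals of the first kind *plateaus*, and let $\omega_0$ be their total arcsine measure. Let $\nu$ be the number of sign changes of $q'$, which is the true number of turning points of $f$.

**Theorem 1.** *Under this assumption, let $0<\beta<1/2$ be fixed and let $\nu\le m=m_n\le n^\beta$. Then*

$$\log P(N_n\le m)\sim-\frac{\sqrt n}3\left[\omega_0\Bigl(\log\frac n{m^2+1}\Bigr)^{3/2}+(1-\omega_0)\Bigl(\log\frac n{m^2+\sqrt n}\Bigr)^{3/2}\right].\tag{11}$$

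**Proof.** The index $0$ will refer to the plateaus and the index $1$ to their complement. Put

$$\epsilon_0=(m+1)n^{-1/4},\qquad\epsilon_1=1+\epsilon_0,\qquad\omega_1=1-\omega_0,\qquad L_i=\log(\sqrt n/\epsilon_i^2).$$

Then $c\log n\le L_i\le\log n$, and

$$S_i:=\sum_{k\ge1}(L_i-k^2/n)_+\sim\tfrac23\sqrt n\,L_i^{3/2}.$$

The right side of (11) is equivalent to $-\frac12(\omega_0S_0+\omega_1S_1)$.

*The upper estimate.* Suppose that $N_n\le m$ and that the inequality of Lemma 2 holds. The exceptional probability in that lemma is negligible on the scale (11).

Divide $[0,1]$ into cells of length $h=1/\lceil(m+1)\log^2n\rceil$. Call a cell good if neither it nor a neighbour contains a zero of $g'$ or a division point. The other cells have total length $O(\log^{-2}n)$, and so have arcsine measure $O(1/\log n)$.

By monotonicity, the variation of $g$ on a good cell is at most the absolute difference of its means over the two neighbours. Replacing $g$ by $q$ changes the sum of these differences by at most $2h^{-1}\int|g-q|$. Thus the total variation of $g$ on the good cells of kind $i$ is at most $C\epsilon_i\log^3n$.

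Take $J=\lceil\sqrt{n\log n}\rceil$ and the nodes $t_j\in\mathcal T_J$. Let $i(j)$ be the kind of $t_j$. All but $O(J/\log n)$ of the intervals $[t_{j+1},t_j]$ lie in a good cell. By Markov's inequality, there is a set $\mathcal S\subset\{1,\dots,J-1\}$, omitting $O(J/\log n)$ indices, such that

$$\lambda_j\,|g(t_j)-g(t_{j+1})|\le1,\qquad\lambda_j=\frac J{\epsilon_{i(j)}\log^4n},\qquad j\in\mathcal S.\tag{12}$$

There are at most $2^J$ such sets. Fix one, put $\lambda_j=0$ for $j\notin\mathcal S$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Then (12) has the form $\|WD\|_\infty\le1$ with $W\mathbf 1=0$.

We bound $\Delta(W)$ from below. The matrix $U_{jk}=\sqrt{2/J}\sin(\pi jk/J)$, $1\le j,k<J$, is orthogonal, and

$$s_k\bigl(\tau_k(t_j)-\tau_k(t_{j+1})\bigr)=U_{jk}\sqrt{\gamma_k},\qquad\gamma_k=2Js_k^2\sin^2\frac{\pi k}{2J}.$$

By (T2), $WW^\top\ge\Lambda\Gamma\Lambda$, where $\Gamma=U\operatorname{diag}(\gamma_k)U^\top$. We claim that

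$$\log\det(I+\Lambda\Gamma\Lambda)\ge\sum_{j,k}U_{jk}^2\log(1+\lambda_j^2\gamma_k).\tag{13}$$

By continuity we may take all $\lambda_j>0$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$, valid for symmetric matrices [14], gives

$$\operatorname{tr}e^{-s(\Lambda^{-2}+\Gamma)}\le\sum_{j,k}U_{jk}^2e^{-s(\lambda_j^{-2}+\gamma_k)}.$$

Now use $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$ and add $\sum\log\lambda_j^2$ to both sides. This proves (13).

For $j\in\mathcal S$ and $k\ge J/\log n$, relation (6) gives

$$\log(1+\lambda_j^2\gamma_k)=(L_{i(j)}-k^2/n)_++O(\log\log n).$$

Omitting the smaller values of $k$ costs $O(1)$ for each $j$. Further, $U_{jk}^2=(1-\cos(2\pi jk/J))/J$, so summation by parts gives

$$\sum_kU_{jk}^2(L_i-k^2/n)_+=\frac{S_i}J+O\Bigl(\frac{\log n}{\min(j,J-j)}\Bigr).$$

The set $\mathcal S$ has $J(\omega_i+o(1))$ indices of kind $i$. Hence $2\log\Delta(W)\ge(1-o(1))(\omega_0S_0+\omega_1S_1)$, and (7) gives the upper estimate.

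*The lower estimate.* We construct a polynomial $G=T\mu$ with at most $m$ turning points and force $g$ to follow it.

Choose a step function $\sigma_0$ with values $\pm1$ and $\nu$ jumps, all at division points, such that $\sigma_0q'\ge0$. Put $M=\max(1,\lfloor m/\log n\rfloor)$ and define a set $H$ as follows:

- $H$ is empty if $M=1$;
- $H=[0,1]$ if $Mn^{-1/4}\ge1+2\max|q'|$;
- $H$ is the union of the plateaus otherwise.

Let $\sigma(t)=M(-1)^{\lfloor Mt\rfloor}$ on $H$ and $\sigma=\sigma_0$ elsewhere. The function $d=q'+n^{-1/4}\sigma$ has at most $m$ sign changes, and $|d|\ge n^{-1/4}$. Define $\mu$ by

$$n(\mu_{j+1}-\mu_j)=d(j/n)+\alpha,\qquad\sum\mu_j=n+1,$$

where $|\alpha|\le n^{-2}$ is still to be chosen. The sums $n^{-1}\sum_{j<i}\sigma(j/n)$ are bounded, because $M\le\sqrt n$. Hence $\mu_i=q(i/n)+O(n^{-1/4})$. By (4) and Descartes' rule of signs, $G'$ has at most $m$ zeros in $(0,1)$.

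Put $\kappa=n^{-4}$. Changing $\alpha$ adds a constant to $G'$ and leaves $G''$ unchanged. The set $\{|G''|\le\kappa\}\cup\{0,1\}$ has at most $n+2$ components, and its image under $G'$ has length at most $\kappa$. We can therefore choose $\alpha$ so that $|G'|>\kappa$ on this set. Then every component of $\{|G'|\le\kappa\}$ is an interior interval on which $|G''|>\kappa$, and it contains a zero of $G'$.

Fix a small $\eta>0$. Let $A_2$ consist of the points within $\eta$ of a division point or within $\varrho$ of a multiple of $1/M$. Let $A_0$ and $A_1$ consist of the remaining points of kinds $0$ and $1$. Each set is a union of $O(n^\beta)$ intervals, and $\omega(A_2)\le C\sqrt\eta$.

Within distance $\varrho/2$ of a point of $A_i$, $i=0,1$, the function $d$ keeps its sign and $|d|\ge c_\eta\epsilon_i/\log n$. By (4) and Hoeffding's bound for binomial tails, $G'$ has the sign of $d$ on $A_i$, and

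$$|G'|\ge c_\eta\epsilon_i/\log n\quad\text{on }A_i,\qquad i=0,1.\tag{14}$$

Put $r=g-G=T(D-\mu)$ and suppose that

$$|r'|\le\epsilon_i/\log^2n\ \text{ on }A_i\ (i=0,1),\qquad|r'|,|r''|<\kappa\ \text{ on }A_2.\tag{15}$$

Then $g'$ has no zeros outside $\{|G'|\le\kappa\}$ and has at most one in each component of this set. Thus (15) implies $N_n\le m$.

It remains to estimate the probability of (15). Put $K=\lceil6\sqrt{n\log n}\rceil$ and $J=2K$. By (T1), replacing $T$ by $T_K$ changes $r'$ and $r''$ by $O(n^{-10})$. Form a matrix $W$ from three blocks of linear forms in $v$:

- for $i=0,1$, the block $W_i$ consists of $\epsilon_i^{-1}(\log n)^3(T_Kv)'(t)$, with $t\in A_i^+\cap\mathcal T_J$;
- the block $W_2$ consists of $n^5(T_Kv)'(t)$ and $n^5(T_Kv)''(t)$, with $t\in A_2^+\cap\mathcal T_J$.

By Lemma 3, $\|W(D-\mu)\|_\infty\le1$ implies (15). By Fischer's inequality, $\Delta(W)\le\Delta(W_0)\Delta(W_1)\Delta(W_2)$. The block $W_2$ has at most $C\sqrt\eta J$ rows, each of norm at most $n^C$. Hence

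$$\log\Delta(W_2)\le C\sqrt\eta\,\sqrt n(\log n)^{3/2}.$$

For the other blocks we count dimensions, as in Landau's argument [15]. Let $i\in\{0,1\}$ and $\sqrt n\le k\le K$. Consider the vectors $v$ for which $(T_kv)'$ vanishes on $A_i^{++}\cap\mathcal T_{\lceil(1+\eta)k\rceil}$. They form a subspace of codimension at most $(\omega_i+2\eta)k$. On this subspace Lemma 3 gives $|(T_kv)'|\le n^{-20}|v|$ on $A_i^+$.

For $u=(T_K-T_k)v$, apply the Gauss–Chebyshev quadrature formula to $t^2(1-t)^2u'(t)^2$. Since $A_i^+\subset[\eta/2,1-\eta/2]$, we obtain

$$\sum_{t\in A_i^+\cap\mathcal T_J}u'(t)^2\le C_\eta J\int_0^1t(1-t)u'^2\,dt=C_\eta J\sum_ll(l+1)\langle u,p_l\rangle^2\le C_\eta JK^2s_k^2|v|^2 .$$

So at most $(\omega_i+2\eta)k$ eigenvalues of $W_iW_i^\top$ exceed $1+(\log n)^8e^{L_i-k^2/n}$. This matrix has at most $J$ eigenvalues, and all of them are at most $n^C$. Summing their contributions, we get

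$$2\log\Delta(W_i)\le(\omega_i+2\eta)S_i+O_\eta(\sqrt n\log n).$$

Apply (8) with $\delta=Cn^{-1/4}$, let $n\to\infty$, and then let $\eta\to0$. This completes the proof of Theorem 1. ∎

**Example 1.** Let $f$ be unimodal, and count monotone functions as unimodal. For $m=\nu$, the event (15) gives $g'$ the same sequence of signs as $\sigma_0$, so $\widehat f_n$ is unimodal on this event. Conversely, unimodality of $\widehat f_n$ implies $N_n\le1$. This proves (3).

The coefficient of $-\sqrt n(\log n)^{3/2}$ is $1/3$ for the uniform law and $\sqrt2/12$ for every truncated normal law. For a density that is flat exactly between its quartiles, it is $(2+\sqrt2)/18$. When there are no plateaus, (11) has a transition at $m=n^{1/4}$: to leading order in the exponent, allowing $n^{1/4}$ false modes is no easier than allowing none.

The next two theorems need no assumption on the zeros of $f'$. Put

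$$R(\alpha)=\int_0^\alpha s\operatorname{artanh}s\,ds=\frac12\bigl[\alpha-(1-\alpha^2)\operatorname{artanh}\alpha\bigr],\qquad R(1)=\frac12 .$$

**Theorem 2.** *If $m=m_n\le n-1$ and $m/\sqrt{n\log n}\to\infty$, then*

$$\log P(N_n\ge m)\sim-n^2R(m/n).\tag{16}$$

**Proof.** By (5),

$$\sum_{k=1}^m\log\frac{s_k}{s_m}=\sum_{j=1}^m(j-1)a_j\sim n^2R(m/n)\asymp\frac{m^3}n.\tag{17}$$

Thus terms of order $m\log n$ are negligible.

*The upper estimate.* For $y\ge0$, let $\mathfrak M(y)$ be the geometric mean of $|g'(t(\theta+iy))|$ over $0\le\theta\le2\pi$. The geometric mean of a linear factor $|t-t(\theta_0+iy_0)|$, $y_0\ge0$, equals $\frac14e^{\max(y,y_0)}$. Hence $N_n\ge m$ implies $\mathfrak M(y)\ge e^{my}\mathfrak M(0)$.

By Bernstein's bound for polynomials on ellipses, $|p_k'(t(\theta+iy))|\le Cn^{5/2}e^{ky}$. Take $y=a_m$, so that $s_ke^{ky}$ is largest at $k=m$. Since $|D|\le2n$, we conclude that

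$$N_n\ge m\quad\Longrightarrow\quad\mathfrak M(0)\le\epsilon:=n^5s_m.\tag{18}$$

To bound the probability of this event we use rotated nodes and a Vandermonde determinant, a device from Nishry's work on hole probabilities [16]. For $\varphi\in(0,2\pi)$, $\varphi\ne\pi$, let $u_j=t((\varphi+2\pi j)/m)$, $1\le j\le m$. Put $Wv=((Tv)'(u_j))_j$.

The points $2u_j-1$ are the zeros of the monic polynomial $2^{1-m}(\cos(m\arccos x)-\cos\varphi)$. At each of them its derivative is at least $2^{1-m}m|\sin\varphi|$ in absolute value. So their Vandermonde determinant is at least $2^{-m(m-1)/2}|\sin\varphi|^{m/2}$ in absolute value. The leading coefficient of $\tau_k'$, as a polynomial in $2t-1$, is $k2^k$. Therefore, by (T2),

$$\det(WW^\top)^{1/2}\ge\bigl|\det(s_k\tau_k'(u_j))_{j,k\le m}\bigr|\ge|\sin\varphi|^{m/2}\prod_{k=1}^ms_k .$$

Applying (7) to $W/\kappa$ and letting $\kappa\to0$ shows that $WD$ has density at most $e^{C(m+\sqrt n\log n)}\det(WW^\top)^{-1/2}$. Also $|g'|\le n^3$ on $[0,1]$. For $p=1-1/n$ it follows that

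$$E\Bigl[|\sin\varphi|^{m/2}\prod_j|g'(u_j)|^{-p}\Bigr]\le e^{C\sqrt n\log n}(Cn)^m\prod_{k=1}^ms_k^{-1}.$$

The geometric mean over $\varphi$ of the expression in brackets is $2^{-m/2}\mathfrak M(0)^{-pm}$, and it does not exceed the arithmetic mean. Since $\epsilon\ge e^{-Cn}$, we have $\epsilon^p\le C\epsilon$. Markov's inequality now gives

$$P(\mathfrak M(0)\le\epsilon)\le n^{Cm}\prod_{k=1}^m\frac{s_m}{s_k}.$$

Together with (17) and (18), this is the upper estimate.

*The lower estimate.* Choose integers $M$ and $\ell$ as follows:

- if $m\ge n^{3/4}$, put $M=m+1$ and $\ell=n+1$;
- otherwise, put $M=\lceil m+m^{9/10}\rceil$ and $\ell=\lceil m^{5/4}\rceil$.

Split the indices $0,\dots,n$ into consecutive blocks of length $\ell$, the last possibly shorter. On a block $\{i',\dots,i''\}$, let $\mu_i^*$ be the mean of $q$ over $[i'/(n+1),(i''+1)/(n+1)]$.

By (T2), the vector $v=T^{-1}(s_M\tau_M)$ has norm at most one. Subtract its average from each coordinate and put $\mu=\mu^*+v/n$. Lemma 1(b) applies with $\delta=C\ell/n$, and $n\delta^2=o(m^3/n)$. Take the rows of $W$ to be $n^3(s_k/s_M)h_k$, $1\le k\le\min(2M,n)$. By (8) and (17), the event $\|W(D-\mu)\|_\infty\le1$ has probability at least $\exp(-(1+o(1))n^2R(m/n))$.

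If $2M<n$, then $s_{2M}/s_M\le e^{-M^2/(n+1)}$, which is smaller than any fixed power of $1/n$. So on this event, uniformly on $[0,1]$,

$$g=T\mu^*+\text{const}+n^{-1}s_M(\tau_M+o(1)).$$

If there is only one block, then $T\mu^*=1$. The values of $g$ at the $M+1$ extremal points of $\tau_M$ alternately rise and fall, so $N_n\ge M-1=m$.

In the other case, remove the $M/n$-neighbourhoods of the points $j\ell/n$, $j\ge1$. By Hoeffding's inequality and (6), on each remaining interval $T\mu^*$ is constant up to $Ce^{-2M^2/n}=o(s_M/n)$. An interval containing $k$ extremal points of $\tau_M$ therefore contains at least $k-2$ zeros of $g'$. The removed set consists of $O(m^{3/4})$ intervals and has arcsine measure $O(m^{-1/8})$. Hence $N_n\ge M-O(m^{7/8})\ge m$. This completes the proof of Theorem 2. ∎

**Example 2.** If $m=o(n)$ in Theorem 2, then the right side of (16) is equivalent to $-m^3/(3n)$. The largest possible number $n-1$ of turning points occurs with probability $e^{-(1/2+o(1))n^2}$.

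It remains to locate the typical value. Here we follow the local limit method of [17].

**Theorem 3.** *We have $E\,\bigl|N_n/\sqrt n-\sqrt{3/2}\,\bigr|\to0$.*

**Proof.** Let $Z_n(\theta)$ count the zeros of $g'(t(\cdot))$ in $[\theta,\theta+n^{-1/2}]\cap(0,\pi)$. Then $N_n/\sqrt n=\int Z_n(\theta)\,d\theta$.

Write $t=t(\theta)$ and $t_z=t(\theta+z/\sqrt n)$ for complex $|z|\le4$. Since $|t_z|+|1-t_z|=\cosh(\operatorname{Im}z/\sqrt n)$, we have

$$|b_{n,i}(t_z)|\le Cb_{n,i}(t^*),\qquad t^*=\frac{|t_z|}{|t_z|+|1-t_z|}.$$

The same holds for degree $n-1$, and so $|g'(t_z)|\le Cn^2$.

The variable $g'(t)=\mathcal B_n''(t)$ has density at most $Cn^2$. To see this, differentiate the identity $\sum i(n+1-i)b_{n+1,i}(t)=n(n+1)t(1-t)$ twice. It shows that $|b_{n+1,i}''(t)|\ge1/n$ for some $1\le i\le n$. Given the other order statistics, $x_{(i)}$ has density at most $C/(U_{(i+1)}-U_{(i-1)})$, and this bound has mean $Cn$.

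Jensen's formula now gives $EZ_n(\theta)\le C\log n$ for all $\theta$. So the angles with $\sin\theta<\log^{-2}n$ contribute $o(1)$ to the mean of the integral.

For the other angles put $\varsigma^2=\sum b_{n,i}(t)^2\asymp(nt(1-t))^{-1/2}$ and

$$X_n(z)=\frac1\varsigma\Bigl(\frac{g(t_z)}{q(t)}-1\Bigr)=\frac1\varsigma\sum(e_i-1)b_{n,i}(t_z)+\mathcal R_n(z).$$

By (10), the $L^2$ norm of $D_i/q(t)-e_i$ is at most $C(|i/n-t|+n^{-1/2})$. Also $|t^*-t|\le Cn^{-1/2}\sin\theta$. Therefore $E|\mathcal R_n(z)|^2\le Cn^{-1/2}$ and $E|X_n(z)|^2\le C$. By Cauchy's formula, the same bounds hold for the maxima of the derivatives over $|z|\le3$.

By the local limit theorem for the binomial law, the main part of $X_n'(0)$ has variance tending to $1/2$ and coefficients $O(\varsigma)$. The Berry–Esseen theorem gives $P(|X_n'(0)|\le u)\le C(u+n^{-1/6})$. The density bound above gives the alternative estimate $Cn^3u$. Together they yield $Cu^{1/36}$ for all $u\le1$. By Jensen's formula, every moment of $Z_n(\theta)$ is bounded uniformly over these angles.

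For a fixed $\theta$, the central and local limit theorems show that $X_n$ converges in law, as an analytic function, to the centred Gaussian process $\mathcal X$ with covariance $e^{-(z-z')^2/4}$ on the real axis. The limits for two different angles are independent. Almost surely, the zeros of $\mathcal X'$ in $[0,1]$ are simple and interior. By Rice's formula, their mean number is $\pi^{-1}\sqrt{3/2}$.

Hurwitz's theorem and the moment bounds now give $EZ_n(\theta)\to\pi^{-1}\sqrt{3/2}$ and $\operatorname{Cov}(Z_n(\theta),Z_n(\theta'))\to0$ for $\theta\ne\theta'$. By dominated convergence, the integral over $\sin\theta\ge\log^{-2}n$ tends to $\sqrt{3/2}$ in mean square. ∎

## 4. Final remarks

The proof of Theorem 2 also applies to the model of [8, 9]. Let $\xi$ be a standard normal vector in $\mathbb R^{n+1}$. The zeros of $T\xi$ in $(0,1)$ are the internal equilibria of a random two-strategy game with $n+1$ players. Their number satisfies (16) whenever $m\le n$ and $m/\sqrt{n\log n}\to\infty$.

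For the upper estimate, pass to the derivative by Rolle's theorem. Our argument used only the density bound for $WD$, which holds for $W\xi$, and the inequality $|D|\le2n$, which fails for $\xi$ with probability less than $e^{-n^2}$. For the lower estimate, put $\mu=T^{-1}(s_m\tau_m)$. Require that $|\langle\xi-\mu,h_k\rangle|$ be at most $\min(1,n^{-3}s_m/s_k)$ for $0\le k\le\min(2m,n)$, and at most $n$ for the other $k$. These events are independent, their intersection has the required probability by (17), and on it $T\xi=s_m(\tau_m+o(1))$. In particular, the game has the maximal number $n$ of internal equilibria with probability $e^{-(1/2+o(1))n^2}$.

Our results do not cover densities that vanish or have unbounded support. They also leave open the deviations of $N_n$ between the ranges of Theorems 1 and 2, in particular those to a constant multiple of $\sqrt n$.
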